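# R-Superlinear Convergence for Nonsmooth Variational Inequalities with a Black-Box Subdifferential Term Satisfying an Euler Relation

Claude

*Autonomous unpublished manuscript*

Jiang and Qi proved that Newton's method for a variational inequality converges locally and superlinearly when the mapping is locally Lipschitzian, is semismooth at the solution, and has positive definite generalized Jacobians there. We extend this result to discontinuous mappings $F+\partial\varphi$, where the convex function $\varphi$ is known only through its value and one subgradient at each point. We assume semismoothness of $F$, a growth condition weaker than positive definiteness, and an asymptotic Euler relation for $\varphi$. The relation holds, for example, for partly smooth functions under strict complementarity. Our method uses one linearization of $F$ and at most $2n+3$ subgradients per iteration, and it converges locally and R-superlinearly. Its subproblems can be hard in general. For unconstrained partly smooth convex minimization with strict complementarity, they can be taken to be convex programs.

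## 1. Introduction

Let $K\subseteq R^n$ be nonempty, closed and convex, let $F:R^n\to R^n$ be locally Lipschitzian, and let $\varphi:R^n\to R$ be convex. We seek $x\in K$ such that

$$(y-x)^TF(x)+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in K.\tag{1}$$

This is the variational inequality on $K$ for the mapping $F+\partial\varphi$, which jumps wherever $\varphi$ has a kink. The function $\varphi$ is a black box: a *call* at $y$ returns $\varphi(y)$ and one subgradient $g(y)$.

For $\varphi=0$, Jiang and Qi [12, Theorem 4.1] studied the Newton method that chooses $V_k\in\partial F(x_k)$ and finds $x_{k+1}\in K$ with

$$(y-x_{k+1})^T\big(F(x_k)+V_k(x_{k+1}-x_k)\big)\ge0,\qquad\forall y\in K.\tag{2}$$

They proved local superlinear convergence to a solution $x^*$ when $F$ is semismooth at $x^*$ and every matrix in $\partial F(x^*)$ is positive definite. A single jump destroys this property: on $x+\operatorname{sign}x$, Newton's method cycles between $1$ and $-1$. Their splitting method [12, Theorem 4.2] leaves part of the mapping unlinearized, but that part must have a small Lipschitz constant, and the rate is linear.

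Later work weakened positive definiteness and admitted set-valued terms such as $\partial\varphi$ [4, 10, 11, 14]. Those methods keep $\partial\varphi$ exactly in the subproblem or evaluate its proximal mapping. In general, neither can be done with a bounded number of calls.

Bundle methods do solve (1) from a black box [22], but superlinear convergence in this model is an old problem even for minimization [19]. Lemaréchal and Mifflin [15] treated one variable. The $\mathcal{VU}$-algorithm [18] has a superlinear rate in its outer iterations, without a bound on the calls in each. The methods of Lewis and Wylie [17] and of Gebken and Ulbrich [9] use higher derivatives. With first-order information, Charisopoulos and Davis [3] obtained a superlinear rate for sharp minima with known optimal value. Under quadratic growth with a smooth active manifold, Davis and Jiang [6] obtained a nearly linear rate.

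We give a method for (1) that is locally R-superlinear in the *total* number of calls and linearizations. It needs semismoothness of $F$, the growth condition (3), and the Euler relation of Definition 3.1. For $\varphi=0$, under the hypotheses of [12], it generates exactly the iterates (2). As far as we know, the rate is new even for minimizing a partly smooth convex function with quadratic growth and strict complementarity. We count evaluations and do not bound the arithmetic work in the subproblems.

The method fits $\varphi(y)$ by a polynomial in the pair $(y,g(y))$. Several of its ingredients are borrowed. Cutting planes are due to Kelley [13]. The optimistic choice of a model and the determinant argument come from bandit theory [21, 1]. An alternative between progress and an increase of rank appears in [3].

Section 2 introduces the subproblem and its basic estimate. Section 3 gives sufficient conditions for the Euler relation. Section 4 presents the algorithm and proves its convergence.

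## 2. Preliminary Results

We write $\partial F$ for Clarke's generalized Jacobian, $N_K$ for the normal cone, and $\iota_K$ for the indicator function of $K$. The function $F$ is *semismooth* at $x$ if, for every $d$, the vectors $Vd'$ with $V\in\partial F(x+td')$ have a limit as $d'\to d$ and $t\downarrow0$.

Fix a solution $x^*$ of (1). For a point $y$ we write $d=y-x^*$, and we put

$$\psi(y)=\varphi(y)-\varphi(x^*)+F(x^*)^Td,\qquad h(y)=\psi(y)+\|d\|^2,$$

$$e(x,V)=F(x)+V(x^*-x)-F(x^*).$$

The functions $\psi$ and $h$ are convex. On $K$ we have $\psi\ge0$, and hence $h(y)\ge\|d\|^2$.

**Proposition 2.1** [5, 20]. (a) *The mapping $\partial F$ is locally bounded and upper semicontinuous, with nonempty compact convex values.*

(b) *If $F$ is semismooth at $x^*$, then it is directionally differentiable there and $F(x^*+d)-F(x^*)-F'(x^*;d)=o(\|d\|)$. Moreover, $e(x,V)=o(\|x-x^*\|)$ uniformly in $V\in\partial F(x)$.*

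Our *growth condition* asks for $\alpha,R>0$ such that

$$\psi(y)+\tfrac12d^TVd\ge\alpha\|d\|^2\quad\text{for all }V\in\partial F(x^*)\text{ and all }y\in K\text{ with }\|d\|\le2R.\tag{3}$$

If all matrices in $\partial F(x^*)$ are positive definite, then (3) holds for every $R$. If $F=0$, it is quadratic growth of $\varphi$ on $K$.

We shall need a version of (2) over sets that may be nonconvex.

**Definition 2.1.** Let $Z\subset R^n\times R$ be nonempty and compact. A solution of the subproblem $P(x,V,Z)$ consists of at most $n+1$ points $(y_j,w_j)\in Z$ and positive weights $\lambda_j$ with sum one, such that each $(y_j,w_j)$ minimizes

$$w+\big(F(x)+V(z-x)\big)^T(y-z)+\tfrac12(y-z)^TV(y-z)\tag{4}$$

over $(y,w)\in Z$, where $z=\sum_j\lambda_jy_j$. We call the $y_j$ the *nodes* and $z$ the *mean*. The *defect* is

$$v=\max\Big\{0,\ \sum_j\lambda_j\big(\varphi(y_j)-w_j\big)\Big\}.$$

**Lemma 2.1.** *The subproblem $P(x,V,Z)$ has a solution.*

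*Proof.* Let $W=\frac12(V-V^T)$. Let $\hat Z$ be the convex hull of the points

$$\big(y,\ w+F(x)^T(y-x)+\tfrac12(y-x)^TV(y-x)\big),\qquad(y,w)\in Z.$$

A variational inequality with a continuous mapping on a nonempty compact convex set is solvable [8, Corollary 2.2.5]. Apply this on $\hat Z$ to the monotone affine mapping $(y,t)\mapsto(W(y-x),1)$. We obtain a point $(z,\bar t)$ that minimizes $t+y^TW(z-x)$ over $(y,t)\in\hat Z$.

The face of minimizers has dimension at most $n$. Hence $(z,\bar t)$ is a convex combination of at most $n+1$ generating points in that face. At the generating points, $t+y^TW(z-x)$ differs from (4) by a constant. Q.E.D.

**Lemma 2.2.** *Suppose that (3) holds. There are $r>0$ and $C_1\ge1$ with the following property. Let $\|x-x^*\|\le r$ and $V\in\partial F(x)$. Let $Z$ be a compact subset of $\{y\in K:\|y-x^*\|\le2R\}\times R$ that contains a point $(y,w)$ with $w\le\varphi(y)$. Then every solution of $P(x,V,Z)$ satisfies*

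$$h(z)\le\sum_j\lambda_jh(y_j)\le C_1\big(v+h(y)+\|e(x,V)\|^2\big).\tag{5}$$

*Proof.* By Proposition 2.1(a), we can choose $r$ and $\Lambda$ so that $\|V\|\le\Lambda$ and $V$ lies within $\alpha$ of $\partial F(x^*)$. Then the inequality in (3) holds for $V$ with $\alpha/2$ in place of $\alpha$. With $d_j=y_j-x^*$ and $c_0=(1+(2+\Lambda)/\alpha)^{-1}$, it follows that

$$\psi(y_j)+\tfrac12d_j^TVd_j\ge c_0h(y_j).$$

Put $e=e(x,V)$, $\bar d=z-x^*$ and $W=\frac12(V-V^T)$. Up to a constant, (4) equals

$$w-\varphi(y)+\psi(y)+\tfrac12d^TVd+e^Td+d^TW\bar d.$$

Compare each $(y_j,w_j)$ with $(y,w)$, take the weighted sum, and use $\bar d^TW\bar d=0$. For $H=\sum_j\lambda_jh(y_j)$ this gives

$$c_0H\le v+\psi(y)+\tfrac12d^TVd+e^T(d-\bar d)+d^TW\bar d.$$

By convexity, $\|\bar d\|^2\le h(z)\le H$. Therefore

$$c_0H\le v+(1+\Lambda)h(y)+\|e\|\sqrt{h(y)}+\big(\|e\|+\Lambda\sqrt{h(y)}\big)\sqrt H,$$

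and Young's inequality yields (5). Q.E.D.

## 3. Euler Relations at Solutions

If $\varphi$ is positively homogeneous of degree $a\ge1$, Euler's identity gives $\varphi(y)=g(y)^Ty/a$. Thus the value is a polynomial in the point and the subgradient, however many kinks $\varphi$ has. We need only an asymptotic form of this property.

**Definition 3.1.** The function $\varphi$ satisfies an *Euler relation* at $x^*$ if there is a polynomial $p^*$ on $R^n\times R^n$ such that $p^*(x^*,s)=\varphi(x^*)$ for all $s$, and

$$\varphi(y)-p^*(y,g(y))=o(h(y))\qquad\text{as }y\to x^*,\ y\in K.\tag{6}$$

The algorithm will not know $p^*$. The first three sufficient conditions place no restriction on $K$ and need no strict complementarity. Representations of type (c) are studied in [23].

**Proposition 3.1.** *Each of the following conditions implies an Euler relation at $x^*$:*

(a) *$\varphi$ is differentiable near $x^*$, and $\nabla\varphi$ is locally Lipschitzian and semismooth at $x^*$;*

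(b) *there are finitely many $C^2$ functions $\varphi_i$ such that, for each $y$ near $x^*$, some $i$ satisfies $\varphi(y)=\varphi_i(y)$ and $g(y)=\nabla\varphi_i(y)$;*

(c) *$\varphi=\varphi_0+\sigma\circ G$ near $x^*$, where $\varphi_0$ and $G$ are $C^2$, $\sigma$ is finite and sublinear, $G(x^*)=0$, and $\nabla G(x^*)$ is onto.*

*If the smooth functions in* (b) *or* (c) *are $C^3$, then the error in (6) is $O(\|d\|^3)$.*

*Proof.* In each case we obtain an error $o(\|d\|^2)$, which suffices.

(a) By Proposition 2.1(b), $\nabla\varphi(x^*+td)$ is affine in $t\in[0,1]$ up to a uniform error $o(\|d\|)$. The trapezoidal rule shows that we may take

$$p^*(y,s)=\varphi(x^*)+\tfrac12\big(s+\nabla\varphi(x^*)\big)^Td.$$

(b) Near $x^*$, only indices with $\varphi_i(x^*)=\varphi(x^*)$ occur. Put $a_i=\nabla\varphi_i(x^*)$. Hermite interpolation gives a polynomial mapping $Q$ with $Q(a_i)=a_i$ and $\nabla Q(a_i)=0$ for all $i$. Then $Q(\nabla\varphi_i(y))=a_i+O(\|d\|^2)$. By the trapezoidal rule for $\varphi_i$, we may take

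$$p^*(y,s)=\varphi(x^*)+\tfrac12\big(s+Q(s)\big)^Td.$$

(c) By the chain rule, $g(y)=\nabla\varphi_0(y)+\nabla G(y)^T\pi$ for some $\pi\in\partial\sigma(G(y))$. These vectors $\pi$ are bounded and satisfy $\pi^TG(y)=\sigma(G(y))$. Let $J$ be a right inverse of $\nabla G(x^*)$, and put

$$\xi(d)=d-\tfrac12JG''(x^*)[d,d].$$

Taylor expansion gives $\nabla G(y)\xi(d)=G(y)+o(\|d\|^2)$. If $T$ is the second-order Taylor polynomial of $\varphi_0$ at $x^*$, we may therefore take

$$p^*(y,s)=T(y)+\big(s-\nabla T(y)\big)^T\xi(d).$$

For $C^3$ data, the remainders in (b) and (c) are $O(\|d\|^3)$. Q.E.D.

Let $f$ be a closed convex function with $\partial f(x^*)\ne\emptyset$. As in [18], let $\mathcal V$ be the subspace parallel to the affine hull of $\partial f(x^*)$, and let $\mathcal U=\mathcal V^\perp$. Denote the orthogonal projections onto these subspaces by $\Pi_{\mathcal V}$ and $\Pi_{\mathcal U}$.

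The function $f$ is *partly smooth* at $x^*$ [16] if there is a $C^2$ manifold $M$ through $x^*$ such that $f|_M$ is $C^2$, the tangent space of $M$ at $x^*$ is $\mathcal U$, and

$$\operatorname{dist}(s,\partial f(x))\to0\quad\text{as }x\to x^*\text{ in }M,\text{ for each }s\in\partial f(x^*).\tag{7}$$

**Proposition 3.2.** *Let $f$ be either $\varphi$ or $\varphi+\iota_K$. Suppose that $f$ is partly smooth at $x^*$ and that strict complementarity holds, in the sense that $-F(x^*)-s^*\in N_K(x^*)$ for some $s^*\in\operatorname{ri}\partial f(x^*)$. Then (6) holds with*

$$p^*(y,s)=\varphi(x^*)+(s^*)^Td+(s-s^*)^TE^*d,\qquad E^*=\tfrac12\Pi_{\mathcal U}+\Pi_{\mathcal V}.\tag{8}$$

*Proof.* Put $f_0(d)=f(x^*+d)-f(x^*)-(s^*)^Td$. For $y\in K$, write $d=u+w$ with $u\in\mathcal U$ and $w\in\mathcal V$, and put $s=g(y)-s^*\in\partial f_0(d)$. We must show that

$$f_0(d)=\tfrac12s^Tu+s^Tw+o(h(y)).\tag{9}$$

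Since $s$ is bounded, it suffices to prove this along sequences $y\to x^*$ on which $s$ converges. The limit of $s$ lies in $\partial f_0(0)$.

Strict complementarity gives $\psi(y)\ge f_0(d)\ge c\|w\|$ for some $c>0$. Hence $\|u\|^2+\|w\|=O(h(y))$.

Near the origin, $M-x^*$ is the graph of a $C^2$ mapping $\chi:\mathcal U\to\mathcal V$ with $\chi(0)=0$ and $\chi'(0)=0$. The function $\ell(u)=f_0(u+\chi(u))$ is $C^2$, is nonnegative, and vanishes at $0$. Consequently

$$\chi'(u)u=2\chi(u)+o(\|u\|^2),\qquad\ell'(u)u=2\ell(u)+o(\|u\|^2).\tag{10}$$

Put $b=w-\chi(u)$, so that $\|b\|=O(h(y))$. By (7), there are $s'\in\partial f_0(u+\chi(u))$ with $s'-s\to0$. Convexity gives $(s')^Tb\le f_0(d)-\ell(u)\le s^Tb$, and so

$$0\le\eta:=\ell(u)+s^Tb-f_0(d)=o(h(y)).\tag{11}$$

Let $L(u')=\ell(u')-s^T(u'+\chi(u'))$. The subgradient inequality at $d$ says that $L(u')\ge L(u)-\eta$ for all small $u'\in\mathcal U$. Take $u'=(1\pm t)u$ with $0<t<1$. The second derivatives of $L$ are uniformly bounded, so

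$$|L'(u)u|\le Ct\|u\|^2+\eta/t.$$

Since $t$ is arbitrary, $L'(u)u=o(h(y))$. By (10), this means that

$$\ell(u)-s^T\chi(u)=\tfrac12s^Tu+o(h(y)).$$

Substitution in (11) gives (9). Q.E.D.

The next statement is proved in the manner of the genericity results in [2].

**Corollary 3.1.** *Let $\varphi$ and $K$ be semialgebraic or, more generally, definable in an o-minimal structure. For almost every $q\in R^n$, an Euler relation holds at every solution of (1) with $F-q$ in place of $F$.*

*Proof.* Put $f=\varphi+\iota_K$. By [7], $K$ can be partitioned into finitely many definable $C^2$ manifolds $M$ on which $f$ is $C^2$. For $x\in M$, differences of subgradients of $f$ at $x$ are normal to $M$. Thus $\dim\partial f(x)\le n-\dim M$.

Call a pair $(x,s)$ with $x\in M$ and $s\in\partial f(x)$ *exceptional* in either of two cases:

- $\dim\partial f(x)<n-\dim M$ or $s\notin\operatorname{ri}\partial f(x)$;
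- for some rational vector $a$, the function $\operatorname{dist}(a,\partial f(\cdot))$ on $M$ is discontinuous at $x$.

The first case defines a definable set whose fibers over $M$ have dimension less than $n-\dim M$. In the second case, for each $a$, the points $x$ form a definable set of dimension less than $\dim M$. Hence the exceptional pairs lie in countably many manifolds of dimension less than $n$. Their image under the locally Lipschitzian mapping $(x,s)\mapsto F(x)+s$ has measure zero.

If $q$ is outside this image and $x^*$ is a solution, then $(x^*,q-F(x^*))$ is not exceptional. So Proposition 3.2 applies with $s^*=q-F(x^*)$. Q.E.D.

## 4. Convergence of the Iterative Method

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ on $R^n\times R^n$, and let $\nu_m$ be its dimension. We identify a polynomial with its coefficient vector.

The iterations are grouped into *runs*. A run is specified by a degree $m$, a factor $\theta\in(0,1)$, a level $\delta\in(0,1]$ and a length $N$. A *schedule* is a sequence of such quadruples.

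**Algorithm 1.** Step 1. Choose $x_0\in K$, $R>0$ and a schedule. Put $K_0=\{y\in K:\|y-x_0\|\le R\}$ and $k=0$, and make a call at $x_0$. At all times, $Y$ denotes the set of points called so far.

Step 2. Take the next $(m,\theta,\delta,N)$ from the schedule. Set $\Delta=\delta$ and $B=\emptyset$. Perform Steps 3–5 $N$ times, and then repeat Step 2.

Step 3. Choose $V_k\in\partial F(x_k)$. Let $Z$ be the graph over $K_0$ of the function
$$y\mapsto\max_{u\in Y}\{\varphi(u)+g(u)^T(y-u)\}.$$
Solve $P(x_k,V_k,Z)$ and make calls at the nodes.

Step 4. For $u\in B$, put
$$\rho(u)=|\varphi(u)-\varphi(x_k)+F(x_k)^T(u-x_k)|+\|u-x_k\|^2+\Delta.$$
Let $Z$ consist of the pairs $(y,w)$ with $y\in K_0$ and $\|y-x_k\|\le\Delta^{1/4}$ for which some $p\in\mathcal P_m$ satisfies

$$p(y,\cdot)\equiv w,\qquad\|p\|\le1/\delta,\qquad|\varphi(u)-p(u,g(u))|\le\theta^3\rho(u)\quad\forall u\in B.\tag{12}$$

If $Z$ is empty, go to Step 5. Otherwise solve $P(x_k,V_k,Z)$, make calls at the nodes, and add the nodes to $B$. If the defect is at most $\theta\Delta$, replace $\Delta$ by $\theta\Delta$ (a *serious* step). If not, keep $\Delta$ (a *null* step).

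Step 5. Solve $P(x_k,V_k,Z)$ with $Z=\{(u,\varphi(u)):u\in Y\}$, and let $x_{k+1}$ be the mean. Make a call at $x_{k+1}$ and increase $k$ by one.

All three sets $Z$ are compact, so the algorithm is well defined by Lemma 2.1. An iteration uses one value of $F$, one generalized Jacobian, and at most $2n+3$ calls. Below, $R$ is the same number in (3) and in Step 1. We write $h_k=h(x_k)$ and $e_k=e(x_k,V_k)$.

Steps 3 and 5 alone give slow convergence.

**Lemma 4.1.** *Suppose that $F$ is semismooth at $x^*$ and that (3) holds. If $h_0$ is sufficiently small, then for every schedule,*

$$h_l\le2C_1h_k\quad(l\ge k),\qquad h_k=O(k^{-1/n}).\tag{13}$$

*Proof.* Decrease the radius $r$ of Lemma 2.2 so that $r\le R/2$ and
$$\|e(x,V)\|\le\|x-x^*\|/(2C_1)\quad\text{whenever }\|x-x^*\|\le r,\ V\in\partial F(x).$$
Suppose that $2C_1h_0\le r^2$. Then $K_0$ contains $x^*$ and lies within $2R$ of it.

Let $\mu_0=h_0$, and let $\mu_{k+1}$ be the minimum of $h$ on $Y$ at the start of Step 5 of iteration $k$. Thus $\mu_{k+1}\le\min\{\mu_k,h_k\}$. Put $M_k=\max\{\mu_k,h_k/(2C_1)\}$.

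Assume that $\|x_k-x^*\|\le r$. Then $\|e_k\|^2\le h_k/(4C_1^2)\le M_k/(2C_1)$. The defect in Step 5 is zero, so (5) gives

$$h_{k+1}\le C_1\big(\mu_{k+1}+\|e_k\|^2\big).\tag{14}$$

It follows that

$$M_{k+1}\le\max\{\mu_{k+1},\|e_k\|^2\}\le\min\{M_k,h_k\}.\tag{15}$$

In particular $h_{k+1}\le2C_1M_0\le r^2$. By induction, all iterates lie within $r$ of $x^*$, and the first part of (13) follows from (15).

Fix $\tau>0$. Call an iteration *good* if every node in Step 3 lies within $\tau$ of a point called before that step. Each of the other iterations adds a point of $K_0$ at distance greater than $\tau$ from the points of all earlier iterations. So at most $(1+2R/\tau)^n$ iterations are not good.

Let $\Gamma$ bound the subgradients of $\varphi$ on $K_0$. In a good iteration, the defect in Step 3 is at most $2\Gamma\tau$. The cutting-plane model does not exceed $\varphi$ at $x^*$, so (5) applies with $y=x^*$. Together with (15), it gives

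$$M_{k+1}\le2C_1\Gamma\tau+\tfrac12M_k.$$

For large $k$, choose $\tau=O(k^{-1/n})$ so that at least half of the first $k$ iterations are good. Since $M_k$ is nonincreasing, $M_k\le4C_1\Gamma\tau+2^{-k/2}M_0$. Q.E.D.

Now suppose also that an Euler relation holds, and define

$$\omega(t)=\sup\left\{\frac{\|e(y,V)\|^2+|\varphi(y)-p^*(y,g(y))|}{h(y)}:\ y\in K,\ 0<\|y-x^*\|\le t,\ V\in\partial F(y)\right\},$$

with $\sup\emptyset=0$. Then $\omega(t)\to0$ as $t\downarrow0$. The next lemma is the main estimate. It accounts for null steps as well as serious ones.

**Lemma 4.2.** *Assume the hypotheses of Lemma 4.1 and an Euler relation at $x^*$. There are constants $c>0$ and $A_1,A_2,\dots$ with the following property. Suppose that a run $(m,\theta,\delta,N)$ starts at an iterate with $h\le\delta$, and that*

$$p^*\in\mathcal P_m,\qquad\delta\le c,\qquad\nu_m\theta\le c,\qquad\omega(2\delta^{1/4})\le c\theta^3.\tag{16}$$

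*Then the run ends at an iterate with*

$$h\le A_m\,\delta^{-1}\theta^{N/(\nu_m+1)-3}.\tag{17}$$

*Proof.* Write $\nu=\nu_m$ and $C_2=3C_1^2$. We impose finitely many upper bounds on $c$ below, none of which depends on the run.

*Invariants.* We show that, at the start of each iteration of the run and at its end,

$$\min_Yh\le2C_1\Delta,\qquad h_k\le C_2\Delta,\qquad\|u-x^*\|\le2\delta^{1/4}\quad\forall u\in B.\tag{18}$$

This holds initially. Assume it at iteration $k$. For small $c$, (16) and (18) give

$$\|x_k-x^*\|\le\tfrac12\Delta^{1/4},\qquad\|e_k\|^2\le c\theta^3C_2\Delta\le\theta\Delta.\tag{19}$$

In particular, the new nodes in Step 4 lie within $2\delta^{1/4}$ of $x^*$.

The expression inside the absolute value in $\rho(u)$ equals
$$\psi(u)-\psi(x_k)+\big(F(x_k)-F(x^*)\big)^T(u-x_k).$$
Its last term is $O(\|x_k-x^*\|^2+\|u-x_k\|^2)$. Since $h_k\le C_2\Delta$, there is $C_3\ge1$, independent of the run, such that

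$$C_3^{-1}\big(h(u)+\Delta\big)\le\rho(u)\le C_3\big(h(u)+\Delta\big).\tag{20}$$

Take $c$ with $cC_3\le1$ and $c\|p^*\|\le1$. Then $p^*$ satisfies (12) with $(y,w)=(x^*,\varphi(x^*))$, so this pair belongs to the set $Z$ of Step 4. By (5) and (19), the solution computed there satisfies

$$\sum_j\lambda_jh(y_j)\le C_1(v+\theta\Delta).\tag{21}$$

In a serious step, some node therefore has $h\le2C_1\theta\Delta$. So the first inequality in (18) persists after either kind of step. By (19), $\|e_k\|^2$ is at most the new value of $\Delta$, and (14) gives the second inequality. This proves (18).

*Null steps.* Let $a(u)\in R^\nu$ be the vector of monomials at $(u,g(u))$, so that $p(u,g(u))=p^Ta(u)$. Consider the family consisting of the $\nu$ coordinate vectors multiplied by $\theta^3\delta$, together with the vectors

$$\frac{a(u)}{h(u)+\Delta},\qquad u\in B.$$

Let $D$ be the largest absolute value of a determinant formed from $\nu$ members of this family. Initially $D=(\theta^3\delta)^\nu$. It does not decrease when $B$ grows or $\Delta$ decreases. We claim that each null step multiplies $D$ by at least $1/\theta$.

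In a null step $v>\theta\Delta$, so (21) gives
$$\sum_j\lambda_j\big(h(y_j)+\Delta\big)\le3C_1v/\theta.$$
Hence some node satisfies

$$\varphi(y_j)-w_j\ge\frac{\theta}{3C_1}\big(h(y_j)+\Delta\big).$$

Let $p$ be a polynomial satisfying (12) for $(y_j,w_j)$, and put $b=a(y_j)/(h(y_j)+\Delta)$. Whichever subgradient the call returns, $p(y_j,g(y_j))=w_j$. On the other hand, $p^*(y_j,g(y_j))\ge\varphi(y_j)-c\theta^3h(y_j)$. If $c\le1/(6C_1)$, then

$$(p^*-p)^Tb\ge\frac{\theta}{6C_1}.\tag{22}$$

Let $b_1,\dots,b_\nu$ attain $D$ before the step. Both $p$ and $p^*$ satisfy the inequalities in (12), so (20) gives

$$|(p^*-p)^Tb_i|\le2C_3\theta^3,\qquad i=1,\dots,\nu.\tag{23}$$

Write $b=\sum_it_ib_i$. If $c\le1/(12C_1C_3)$, then (22), (23) and (16) show that some $i$ has

$$|t_i|\ge\frac1{12C_1C_3\nu\theta^2}\ge\frac1\theta.$$

Replacing $b_i$ by $b$ multiplies the determinant by $t_i$. This proves the claim.

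*Counting.* Let $A\ge1$ bound $\|a(u)\|$ for $\|u-x^*\|\le2R$. Suppose that the run has $N_0$ null steps, and let $\Delta$ denote its final level. Hadamard's inequality gives

$$\theta^{-N_0}(\theta^3\delta)^\nu\le D\le(A/\Delta)^\nu.$$

Thus $\Delta\le A\delta^{-1}\theta^{N_0/\nu-3}$. All other steps are serious, so also $\Delta=\delta\theta^{N-N_0}$. Since
$$\max\{N_0/\nu,\ N-N_0\}\ge N/(\nu+1),$$
(17) follows from (18) with $A_m=C_2A$. Q.E.D.

The following schedule does not depend on the data of the problem. For $j=1,2,\dots$, and for $m=1,\dots,j$ in turn, perform the run with degree $m$ and

$$\theta=\theta_m:=2^{-m2^m(\nu_m+1)},\qquad\delta=1/j,\qquad N=2^{j-m}.\tag{24}$$

**Theorem 4.1.** *Let $x^*$ solve (1). Suppose that $F$ is semismooth at $x^*$, that (3) holds, and that $\varphi$ satisfies an Euler relation at $x^*$. Then, for every $x_0\in K$ sufficiently close to $x^*$, Algorithm 1 with the schedule (24) satisfies*

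$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=0.$$

*In particular, accuracy $\varepsilon$ is reached with $o(\log(1/\varepsilon))$ calls and linearizations in total.*

*If $\varphi=0$ and all matrices in $\partial F(x^*)$ are positive definite, then $x_{k+1}$ is the solution of (2) for every $k$, so the convergence is Q-superlinear.*

*Proof.* Take $x_0$ so close to $x^*$ that Lemma 4.1 applies. Fix $m$ so large that $p^*\in\mathcal P_m$ and $\nu_m\theta_m\le c$.

The runs with index $j$ contain $2^j-1$ iterations in all. They start no earlier than iteration $2^{j-1}-1$ and end before iteration $2^{j+1}$. For large $j$, the run $(j,m)$ therefore starts with $h\le1/j$, by (13). It also satisfies (16), because $\theta_m$ is fixed while $\delta\to0$. By Lemma 4.2, it ends with

$$h\le A_m\theta_m^{-3}\,j\,2^{-m2^j}.$$

For $2^{j+1}\le k<2^{j+2}$, the first part of (13) now gives

$$\|x_k-x^*\|^2\le h_k\le2C_1A_m\theta_m^{-3}\,j\,2^{-mk/4}.$$

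Hence $\limsup_k\|x_k-x^*\|^{1/k}\le2^{-m/8}$. Since $m$ can be arbitrarily large, the limit is zero.

Now let $\varphi=0$, and assume positive definiteness. By (13), all iterates are close to $x^*$. Thus $V_k$ is positive definite, and (2) has a unique solution $x^+$. By [12, proof of Theorem 4.1], $\|x^+-x^*\|\le\|x_k-x^*\|$, so $x^+\in K_0$.

Consider a solution of $P(x_k,V_k,Z)$, where $Z\subseteq K\times\{0\}$ contains $(x^+,0)$. Comparing the nodes with $x^+$ in (4), and using (2) with $y=z$, we obtain

$$\tfrac12\sum_j\lambda_j(y_j-z)^TV_k(y_j-z)\le-\tfrac12(x^+-z)^TV_k(x^+-z).$$

So the mean and all the nodes equal $x^+$. Step 3 therefore puts $x^+$ into $Y$, and Step 5 returns it. Q.E.D.

*Remark 4.1.* Some hypothesis such as (6) is necessary, as the usual bisection adversary shows. Let $n=1$, let $K$ be the real line, and take $F(x)=x$. We construct $f=\varphi+x^2/2$ against a given deterministic method.

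Fix a smooth function $b$ supported in $(-1,1)$, with $b(u)=2u$ for $|u|\le\frac12$. Choose $\kappa\in(0,\frac14]$ with $\kappa|b''|\le1$. Start with $f=x^2$ and $I=[-1,1]$.

Suppose that $f'(x)=2(x-a)$ on $I=[a-t,a+t]$ when a call is made. Before answering, add $\pm\kappa t^2b((x-a)/t)$ to $f$. Replace $I$ by the interval with center $a\mp\kappa t$ and radius $\kappa t/2$. One choice of sign leaves the called point at distance at least $\kappa t/2$ from the new interval, and later changes do not affect the answer.

In the limit, $f'$ has slopes in $[1,3]$, so $\varphi$ is convex. The solution lies in all the intervals. Hence the $k$th call is at distance at least $(\kappa/2)^k$ from it.

When the errors have a known Hölder order, a simpler schedule gives an explicit rate.

**Theorem 4.2.** *Assume the hypotheses of Theorem 4.1. Suppose also that, for some $\gamma>0$, $e(x,V)=O(\|x-x^*\|^{1+\gamma})$ uniformly in $V\in\partial F(x)$, and the error in (6) is $O(\|d\|^\gamma h(y))$. Choose*

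$$m\ge\deg p^*,\qquad0<\beta<\gamma/12,\qquad N\ge(\nu_m+1)(3+4/\beta).$$

*Use the runs $(m,\delta_l^\beta,\delta_l,N)$ for $l=0,1,\dots$, where $\delta_l=\delta_0^{2^l}$. If $\delta_0$ is sufficiently small and $h(x_0)\le\delta_0$, then*

$$\|x_{lN}-x^*\|^2\le\delta_0^{2^l}\qquad\text{for all }l.$$

*Thus $O(\log\log(1/\varepsilon))$ calls and linearizations suffice for accuracy $\varepsilon$.*

*Proof.* We have $\omega(2\delta^{1/4})=O(\delta^{\gamma/4})$ and $3\beta<\gamma/4$. Hence (16) holds for every run when $\delta_0$ is small. If $h_{lN}\le\delta_l$, then (17) gives
$$h_{(l+1)N}\le A_m\delta_l^3\le\delta_{l+1},$$
provided that $A_m\delta_0\le1$. The result follows by induction. Q.E.D.

*Remark 4.2.* By Proposition 3.1, Theorem 4.2 applies with $\gamma=1$ when (3) holds, $e(x,V)=O(\|x-x^*\|^2)$, and condition (b) or (c) of that proposition holds with $C^3$ data.

In general, the set $Z$ in Step 4 is nonconvex, and optimizing over it can be expensive. This difficulty disappears in the setting of $\mathcal{VU}$-theory.

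**Corollary 4.1.** *Let $K=R^n$ and $F=0$. Suppose that $\varphi$ is partly smooth at its minimizer $x^*$, that $0\in\operatorname{ri}\partial\varphi(x^*)$, and that $\varphi$ grows at least quadratically near $x^*$. For any $x_0$ and any $R>\|x_0-x^*\|$, there is a version of Algorithm 1 with $\|x_k-x^*\|^{1/k}\to0$ in which each iteration uses at most three calls and two convex programs. It needs neither the optimal value nor the manifold.*

*Proof.* Convexity extends quadratic growth to bounded sets, so (3) holds. Since $F=0$, Lemma 2.2 holds for every $x$, with $e=0$. The proofs of Lemmas 4.1 and 4.2 then require nothing of $x_0$ beyond $x^*\in K_0$.

Use the schedule (24). In Step 4, admit only the polynomials $p(u,s)=w+s^T(Eu-b)$, where $E$ is symmetric and

$$\tfrac12I\preceq E\preceq I,\qquad\|Ex_k-b\|\le\tfrac12\min\{\Delta^{1/4},\,R-\|x_k-x_0\|\}.$$

The corresponding pairs $(E^{-1}b,w)$ form a compact subset of the original set $Z$. The proof of Lemma 4.2 applies to any such subset that contains $(x^*,\varphi(x^*))$. By Proposition 3.2, $p^*$ has the admitted form with $E=E^*$ and $b=E^*x^*$. It meets the new constraints for large $k$, by (19) and because $x_k\to x^*$. The proof of Theorem 4.1 is therefore unchanged.

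With $F=0$, each subproblem minimizes $w$ over $Z$, and one node suffices. Step 3 minimizes a polyhedral convex function over a ball. Step 4 is a semidefinite program in $(E,b,w)$. Step 5 selects the best point called so far. Q.E.D.
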